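\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand*{\x}{\bm{x}}
\newcommand*{\bu}{\bm{u}}
\newcommand*{\btheta}{\bm{\theta}}
\newcommand*{\bLambda}{\bm{\Lambda}}
\newcommand*{\bnu}{\bm{\nu}}
\newcommand*{\bD}{\mathbf{D}}
\newcommand*{\bb}{\mathbf{b}}
\newcommand*{\bH}{\mathbf{H}}
\newcommand*{\X}{\mathcal{X}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Rop}{\mathcal{R}}
\newcommand*{\Lhat}{\hat{\mathcal{L}}_n}
\newcommand*{\Lexp}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{standingassumption}{Standing Assumption}

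\title{An Elementary Proof of the Bernstein--von Mises Theorem for Log-Ratio Matching Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-ratio matching gives a generalized posterior for discrete models whose normalization constant cannot be computed.
For exponential families, Laplante, Altamirano, Knoblauch, Duncan and Briol showed that this posterior is almost surely consistent and asymptotically Gaussian in total variation.
Their proof combines a truncation of the sample space with a general limit theorem for generalized posteriors.
In this paper, we give a one-page proof that needs neither.
After an appeal to the strong law of large numbers, it uses a two-line consequence of Fatou's lemma twice, first on the sample space and then on the parameter space.
The argument treats finite and infinite domains together, and it applies equally to data-dependent learning rates.
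\end{abstract}

\section{Introduction}

A \emph{generalized posterior} is a belief distribution obtained by updating a prior with a loss function in place of a negative log-likelihood \citep{bissiri2016}.
Such posteriors are attractive for discrete models such as Markov random fields and multivariate count models.
There the likelihood contains a sum over a very large state space, and a well-chosen loss avoids that sum.
However, the classical large-sample theory no longer applies directly, so consistency and asymptotic normality must be established again.

For continuous data, \citet{matsubara2022} built a posterior from the kernel Stein discrepancy, which is quadratic in the natural parameter of an exponential family.
\citet{matsubara2024} then treated discrete data, with a loss that is not quadratic.
\citet{laplante2025} recovered the quadratic structure in the discrete case through \emph{log-ratio matching} (LRM).
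Their main theoretical result, Theorem~5.3, is a consistency and Bernstein--von Mises theorem for the resulting \emph{LRM-Bayes} posterior.
Its particular difficulty is that the loss contains an estimate of the data-generating distribution, and so is not an average of independent terms.

This paper gives a simpler, self-contained proof of that theorem.
Up to a constant, the loss is determined by one matrix and one vector, and only the vector involves the estimated distribution.
When this vector is written as a sum over states instead of observations, each summand converges, and the summands are dominated by a sequence whose total converges by the ordinary strong law.
Dominated convergence with a varying bound then gives the limit.
The same principle, applied to the rescaled posterior density, finishes the proof.
The learning rate enters only in this last, deterministic step.
We therefore also obtain the theorem for data-driven learning rates, an extension that \citet{laplante2025} left to future work.

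\section{Background}

We first fix notation for generalized posteriors.
We then review the existing proof and identify the earlier ideas used in ours.

\subsection{Generalized Bayes for Exponential Families}

Let $\X$ be a countable set and $\Theta\subseteq\R^p$.
Throughout, the model is a natural exponential family of probability mass functions (PMFs),
\begin{equation}
p_{\btheta}(\x)=\exp\big(\btheta^\top\mathbf T(\x)+B(\x)-\log Z(\btheta)\big),\qquad \btheta\in\Theta,
\label{eq:model}
\end{equation}
with $\mathbf T:\X\to\R^p$ and $B:\X\to\R$.
The data come from a PMF $q_0$, which need not belong to the model.
The prior $\pi$ is a probability density on $\Theta$, extended by zero to $\R^p$, and it may be unbounded.
An empirical loss $\Lhat$ and a learning rate $\beta>0$ define the posterior density
\begin{equation}
\hat\pi_n^\beta(\btheta)\propto\exp\big(-\beta n\Lhat(\btheta)\big)\,\pi(\btheta).
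\label{eq:posterior}
\end{equation}

\subsection{Existing Proofs of Asymptotic Normality}

\citet{miller2021} gave general conditions under which \eqref{eq:posterior} is asymptotically Gaussian.
His Theorem~4 assumes a quadratic expansion with a cubic remainder and a separation condition.
His Theorem~5 derives these from pointwise convergence of sufficiently regular losses, using a Taylor estimate (Theorem~6) and a result on the uniform convergence of derivatives (Theorem~7).
Verifying Miller's conditions is the usual route for unnormalized models \citep{matsubara2022,sonobe2026}.
\citet{brunel2026} gives an alternative for log-concave likelihoods, but it assumes a log-concave prior and yields convergence in probability.

\citet{laplante2025} proceed in four stages.
They prove uniform convergence of the estimated log-ratios on the sets $\{q_0\ge\varepsilon\}$ (Lemma~5.1).
They deduce pointwise convergence of the loss, separately for finite and infinite $\X$, by splitting a remainder into a bulk and a tail and letting $\varepsilon$ decrease slowly with $n$ (Proposition~D.3).
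They check the hypotheses of that result for exponential families on bounded parameter sets (Proposition~E.1).
Finally, they invoke Miller's Theorem~5.

We invoke none of these results, but our ingredients have precedents.
The quadratic form of the loss is Proposition~3.3 of \citet{laplante2025}, which we rederive.
Studying a quadratic loss through its coefficients is familiar from least squares, and \citet[Appendix~D.3]{barp2019} do so for minimum Stein discrepancy estimators.
Our convergence lemma is the generalized dominated convergence theorem \citep{pratt1960}.
Its use on the parameter space is a form of Laplace's method, and Miller proves his Theorem~4 with the same tool.
The simplification comes from applying it on the sample space to the coefficients of the loss.
This removes the truncation argument.
It also gives the limits of the minimizer and the Hessian directly, so they need not be recovered from values of the loss.

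\section{Methodology}

This section recalls the LRM loss and writes it as a quadratic whose coefficients are sums over states.
We use $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.
We write $f\in L^r(q_0)$ when $\sum_{\x}q_0(\x)\|f(\x)\|^r<\infty$, and we omit the argument $\x$ inside sums over $\X$.

\subsection{The Log-Ratio Matching Loss}

Each state $\x$ has a \emph{matching set} $M(\x)=\{M_1(\x),\dots,M_m(\x)\}$ contained in the support of $q_0$.
States outside this support never enter the loss, so we take $q_0>0$ on $\X$.
For a positive PMF $q$, let $\Rop[q](\x)\in\R^m$ be the vector with entries
\[
\Rop_j[q](\x):=\log\frac{q(M_j(\x))}{q(\x)},\qquad j=1,\dots,m.
\]
The following conditions are part of the standing assumption of \citet{laplante2025}.

\begin{standingassumption}
The observations $\x_1,\x_2,\dots$ are i.i.d.\ from $q_0$.
Moreover, $\Rop[q_0]\in L^2(q_0)$, and $\Rop[p_{\btheta}]\in L^2(q_0)$ for every $\btheta\in\Theta$.
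\end{standingassumption}

Let $q_n(\x):=n^{-1}\#\{i\le n:\x_i=\x\}$ be the empirical PMF.
Given $\alpha>0$ and positive weights $\tilde q^\dagger$ on $\X$ with finite sum $Z^\dagger$, the Laplace-smoothed estimate of $q_0$ is
\begin{equation}
\hat q_{\alpha,n}(\x):=\frac{n\,q_n(\x)+\alpha\tilde q^\dagger(\x)}{n+\alpha Z^\dagger}.
\label{eq:smoothing}
\end{equation}

\begin{definition}[The LRM Loss and Posterior]
The population and empirical LRM losses are
\begin{align*}
\Lexp(\btheta)&:=\frac1m\sum_{\x\in\X}q_0\Big(\|\Rop[p_{\btheta}]\|^2-2\,\Rop[p_{\btheta}]^\top\Rop[q_0]\Big),\\
\Lhat(\btheta)&:=\frac1m\sum_{\x\in\X}q_n\Big(\|\Rop[p_{\btheta}]\|^2-2\,\Rop[p_{\btheta}]^\top\Rop[\hat q_{\alpha,n}]\Big).
\end{align*}
The LRM-Bayes posterior is \eqref{eq:posterior} with this choice of $\Lhat$.
\end{definition}

Up to a constant, $\Lexp$ equals $m^{-1}\sum_{\x}q_0\|\Rop[p_{\btheta}]-\Rop[q_0]\|^2$.
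This quantity vanishes exactly when $p_{\btheta}/q_0$ agrees at the two ends of every edge $\{\x,M_j(\x)\}$.
If these edges form a connected graph, the ratio is then constant, and $p_{\btheta}=q_0$.
Connectedness is not needed below.

\subsection{Coefficients of the Quadratic Loss}

Let $\bD(\x)$ be the $m\times p$ matrix with rows $(\mathbf T(M_j(\x))-\mathbf T(\x))^\top$, and let $\bb(\x)\in\R^m$ have entries $B(M_j(\x))-B(\x)$.
By \eqref{eq:model}, $\Rop[p_{\btheta}]=\bD\btheta+\bb$.

\begin{proposition}[Quadratic Losses]\label{prop:quadratic}
We have $\bD,\bb\in L^2(q_0)$.
Up to additive terms that do not depend on $\btheta$,
\[
\Lhat(\btheta)=\btheta^\top\bLambda_n\btheta-2\btheta^\top\bnu_n,\qquad
\Lexp(\btheta)=\btheta^\top\bLambda\btheta-2\btheta^\top\bnu,
\]
where
\begin{align*}
\bLambda_n&:=\frac1m\sum_{\x\in\X}q_n\,\bD^\top\bD,&
\bnu_n&:=\frac1m\sum_{\x\in\X}q_n\,\bD^\top\big(\Rop[\hat q_{\alpha,n}]-\bb\big),\\
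\bLambda&:=\frac1m\sum_{\x\in\X}q_0\,\bD^\top\bD,&
\bnu&:=\frac1m\sum_{\x\in\X}q_0\,\bD^\top\big(\Rop[q_0]-\bb\big).
\end{align*}
Both quadratics are convex and attain their minimum over $\R^p$.
\end{proposition}

The proof is in Appendix~\ref{app:quadratic}.
In particular, $\Lhat$ is bounded below, so the posterior is well defined for every $n$.

\section{Theoretical Assessment}

We now state the main result; its proof is in Appendix~\ref{app:main}.
Two limits are needed, one for the sum defining $\bnu_n$ and one for the rescaled posterior density.
In both, pointwise convergence is immediate and the natural dominating function depends on $n$.
The following classical lemma covers this situation, and we include its proof in Appendix~\ref{app:pratt}.

\begin{lemma}[\citealp{pratt1960}]\label{lem:pratt}
On any measure space, let $f_n\to f$ and $g_n\to g$ pointwise, where the functions are measurable, $f_n$ takes values in a Euclidean space, and $\|f_n\|\le g_n$ for all large $n$.
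If $\int g_n\to\int g<\infty$, then $\int\|f_n-f\|\to0$.
\end{lemma}

The dominating function on $\X$ comes from Assumption~5.2 of \citet{laplante2025}, which we restate.

\begin{assumption}\label{ass:growth}
Either (i) $\X$ is finite, or (ii) $\X\subset\R^d$ is countably infinite, $q_0$ has subexponential tails (so all its moments are finite), and for some $\gamma>1$ and all $n$, $\x$ and $j$,
\[
|\Rop_j[q_0](\x)|\le K_0(1+\|\x\|^\gamma),\qquad
|\Rop_j[\hat q_{\alpha,n}](\x)|\le K_n(1+\|\x\|^\gamma).
\]
Here $K_0<\infty$, and the $K_n$, which may depend on the data, satisfy $\limsup_nK_n<\infty$ almost surely.
\end{assumption}

\begin{theorem}[Consistency \& Bernstein--von Mises]\label{thm:main}
Suppose Assumption~\ref{ass:growth} holds.
Let $\btheta_\star$ be a minimizer of $\Lexp$ lying in the interior of $\Theta$, and let $\pi$ be continuous and positive at $\btheta_\star$.
Suppose that the minimizer is unique or, equivalently, that $\bH_\star:=\beta\nabla^2\Lexp(\btheta_\star)=2\beta\bLambda$ is non-singular.
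Then the following hold almost surely.
\begin{enumerate}
\item[(a)] For all large $n$, $\Lhat$ has a unique minimizer $\hat\btheta_n$ in $\Theta$, and $\hat\btheta_n\to\btheta_\star$.
\item[(b)] For every $\epsilon>0$,
\[
\int_{\|\btheta-\btheta_\star\|\le\epsilon}\hat\pi_n^\beta(\btheta)\,d\btheta\longrightarrow1.
\]
\item[(c)] The density $\tilde\pi_n$ of $\sqrt n(\btheta-\hat\btheta_n)$ under $\btheta\sim\hat\pi_n^\beta$ satisfies
\[
\int_{\R^p}\left|\tilde\pi_n(\bu)-\frac{\exp(-\frac12\bu^\top\bH_\star\bu)}{\det(2\pi\bH_\star^{-1})^{1/2}}\right|d\bu\longrightarrow0.
\]
\end{enumerate}
\end{theorem}

This is Theorem~5.3 of \citet{laplante2025} with its implicit conditions written out.
The printed statement infers from convexity that a minimizer exists in $\Theta$, does not say that it is interior, and mentions non-singularity only for (c).
The original proof uses an interior minimizer and a positive definite Hessian for both (b) and (c); see its steps~2 and~4.
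Appendix~\ref{app:degenerate} shows that the statement is false if these conditions are simply dropped, and proves the form of consistency that remains true for boundary and non-unique minimizers.

The probabilistic part of the proof does not involve $\beta$.
The learning rate may therefore be chosen from the same data that form the posterior.

\begin{corollary}[Data-Driven Learning Rates]\label{cor:beta}
Under the conditions of Theorem~\ref{thm:main}, form the posterior with any data-dependent $\beta_n>0$ such that $n\beta_n\to\infty$ almost surely.
Then, almost surely, (b) holds and the posterior law of $\sqrt{n\beta_n}(\btheta-\hat\btheta_n)$ converges to $\mathcal N(\bm0,(2\bLambda)^{-1})$ in total variation.
If $\beta_n\to\beta\in(0,\infty)$ almost surely, then (c) also holds as stated.
\end{corollary}

This covers, for example, any rule that selects $\beta_n$ from a fixed finite grid of positive values.
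The condition $n\beta_n\to\infty$ is the threshold identified by \citet{ray2026} for power posteriors.

\section{Conclusion}

For exponential families, the asymptotics of LRM-Bayes follow from the strong law of large numbers and Fatou's lemma.
The proof also shows which hypotheses matter.
The estimate of $q_0$ only has to be positive, converge at each state, and have log-ratios eventually bounded by a multiple of one fixed function in $L^2(q_0)$.
In particular, the subexponential tails in Assumption~\ref{ass:growth} can be replaced by a finite moment of order $2\gamma$.

The argument uses the exact quadratic form of the loss, so it does not address the separate result for other models in Appendix~D of \citet{laplante2025}.
It also leaves open whether the coverage calibration used in that paper satisfies $n\beta_n\to\infty$ when the search over $\beta$ is unrestricted.

{\footnotesize
\begin{thebibliography}{99}

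\bibitem[Barp et~al.(2019)]{barp2019}
Barp, A., Briol, F.-X., Duncan, A.~B., Girolami, M., and Mackey, L. (2019), ``Minimum Stein discrepancy estimators,'' \emph{Advances in Neural Information Processing Systems}, 32. arXiv:1906.08283.

\bibitem[Bissiri et~al.(2016)]{bissiri2016}
Bissiri, P.~G., Holmes, C.~C., and Walker, S.~G. (2016), ``A general framework for updating belief distributions,'' \emph{Journal of the Royal Statistical Society, Series B}, 78, 1103--1130.

\bibitem[Brunel(2026)]{brunel2026}
Brunel, V.-E. (2026), ``Bernstein-von Mises theorem for log-concave posteriors,'' arXiv:2602.10256.

\bibitem[Laplante et~al.(2025)]{laplante2025}
Laplante, W., Altamirano, M., Knoblauch, J., Duncan, A., and Briol, F.-X. (2025), ``Conjugate generalized Bayesian inference for discrete doubly intractable problems,'' arXiv:2511.23275. Numbering follows the version of August 2026.

\bibitem[Matsubara et~al.(2022)]{matsubara2022}
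Matsubara, T., Knoblauch, J., Briol, F.-X., and Oates, C.~J. (2022), ``Robust generalised Bayesian inference for intractable likelihoods,'' \emph{Journal of the Royal Statistical Society, Series B}, 84, 997--1022.

\bibitem[Matsubara et~al.(2024)]{matsubara2024}
Matsubara, T., Knoblauch, J., Briol, F.-X., and Oates, C.~J. (2024), ``Generalized Bayesian inference for discrete intractable likelihood,'' \emph{Journal of the American Statistical Association}, 119, 2345--2355.

\bibitem[Miller(2021)]{miller2021}
Miller, J.~W. (2021), ``Asymptotic normality, concentration, and coverage of generalized posteriors,'' \emph{Journal of Machine Learning Research}, 22, 1--53.

\bibitem[Pratt(1960)]{pratt1960}
Pratt, J.~W. (1960), ``On interchanging limits and integrals,'' \emph{Annals of Mathematical Statistics}, 31, 74--77.

\bibitem[Ray et~al.(2026)]{ray2026}
Ray, R., Avella Medina, M., and Rush, C. (2026), ``Statistical guarantees for data-driven posterior tempering,'' arXiv:2601.09122.

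\bibitem[Schwartz(1965)]{schwartz1965}
Schwartz, L. (1965), ``On Bayes procedures,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 4, 10--26.

\bibitem[Sonobe et~al.(2026)]{sonobe2026}
Sonobe, N., Sugasawa, S., Mochihashi, D., and Matsuda, T. (2026), ``Contrastive Bayesian inference for unnormalized models,'' arXiv:2603.09306.

\end{thebibliography}
}

\newpage
\appendix
\section*{\LARGE Supplementary Material}

Appendix~\ref{app:proofs} proves all results of the main text.
Appendix~\ref{app:degenerate} concerns boundary and non-unique minimizers, and is not used in those proofs.

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proposition~\ref{prop:quadratic}}\label{app:quadratic}

\begin{proof}
Since $\Theta$ carries a probability density, it lies in no hyperplane, so the differences $\btheta-\btheta'$ of its points span $\R^p$.
Each $\bD(\btheta-\btheta')=\Rop[p_{\btheta}]-\Rop[p_{\btheta'}]$ is in $L^2(q_0)$.
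Hence so are $\bD$ and $\bb=\Rop[p_{\btheta}]-\bD\btheta$.
Substituting $\Rop[p_{\btheta}]=\bD\btheta+\bb$ in the losses and expanding gives the formulas; the sums converge absolutely by the Cauchy--Schwarz inequality.
The matrices $\bLambda$ and $\bLambda_n$ are positive semidefinite, which gives convexity.
If $\bLambda\bm v=\bm0$, then $q_0\bD\bm v=\bm0$ on $\X$, so $\bm v^\top\bnu=0$.
Thus $\bLambda\btheta=\bnu$ has a solution, which minimizes the quadratic.
The same argument applies to $\bLambda_n$ and $\bnu_n$.
\end{proof}

\subsection{Lemma~\ref{lem:pratt}}\label{app:pratt}

\begin{proof}
For large $n$, the functions $g_n+g-\|f_n-f\|$ are non-negative, and they converge pointwise to $2g$.
Fatou's lemma gives $2\int g\le2\int g-\limsup_n\int\|f_n-f\|$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{1. The coefficients converge.}
Put $G:=1$ in case (i) and $G(\x):=1+\|\x\|^\gamma$ in case (ii).
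Since $\bD,\bb,G\in L^2(q_0)$, the function $w:=\|\bD\|(G+\|\bb\|)$ is in $L^1(q_0)$.
By the strong law and the countability of $\X$, almost surely
\[
q_n(\x)\to q_0(\x)\ \text{ for all }\x,\qquad
\sum_{\x}q_nw\to\sum_{\x}q_0w,\qquad
\bLambda_n\to\bLambda.
\]
Fix a data sequence for which these limits and Assumption~\ref{ass:growth} hold.
The rest of the proof is deterministic.

By \eqref{eq:smoothing}, $\hat q_{\alpha,n}\to q_0>0$ pointwise, so $\Rop[\hat q_{\alpha,n}]\to\Rop[q_0]$ pointwise.
There is a finite $K\ge1$ with $\|\Rop[\hat q_{\alpha,n}]\|\le KG$ for all large $n$: this is assumed in case (ii), and follows from the convergence in case (i).
Therefore
\[
\big\|q_n\bD^\top\big(\Rop[\hat q_{\alpha,n}]-\bb\big)\big\|\le Kq_nw,
\]
and Lemma~\ref{lem:pratt} for counting measure on $\X$ gives $\bnu_n\to\bnu$.

\medskip\noindent\textbf{2. Completing the square.}
As $\btheta_\star$ is an interior minimizer, $\bLambda\btheta_\star=\bnu$, and so $\Lexp(\btheta)-\Lexp(\btheta_\star)=(\btheta-\btheta_\star)^\top\bLambda(\btheta-\btheta_\star)$.
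Uniqueness of $\btheta_\star$ is thus equivalent to positive definiteness of $\bLambda$.
Hence $\bLambda_n$ is positive definite for large $n$, and $\hat\btheta_n:=\bLambda_n^{-1}\bnu_n$ converges to $\btheta_\star$ and eventually lies in $\Theta$.
The identity
\[
\Lhat(\btheta)-\Lhat(\hat\btheta_n)=(\btheta-\hat\btheta_n)^\top\bLambda_n(\btheta-\hat\btheta_n)
\]
proves (a).
With $\bH_n:=2\beta\bLambda_n\to\bH_\star$, it also shows that $\tilde\pi_n=f_n/\int f_n$, where
\[
f_n(\bu):=e^{-\frac12\bu^\top\bH_n\bu}\,\pi\big(\hat\btheta_n+\bu/\sqrt n\big).
\]

\noindent\textbf{3. The density converges.}
By continuity of $\pi$ at $\btheta_\star$, $f_n$ converges pointwise to $f(\bu):=\pi(\btheta_\star)e^{-\frac12\bu^\top\bH_\star\bu}$.
Choose $\delta>0$ such that $\pi(\btheta)\le2\pi(\btheta_\star)$ whenever $\|\btheta-\btheta_\star\|\le2\delta$.
There is $c>0$ such that, for all large $n$, we have $\frac12\bu^\top\bH_n\bu\ge c\|\bu\|^2$ for every $\bu$, and also $\|\hat\btheta_n-\btheta_\star\|\le\delta$.
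Then
\[
0\le f_n(\bu)\le2\pi(\btheta_\star)\,e^{-c\|\bu\|^2}+e^{-c\delta^2n}\,\pi\big(\hat\btheta_n+\bu/\sqrt n\big),
\]
because the first term bounds $f_n$ when $\|\bu\|\le\delta\sqrt n$ and the second bounds it otherwise.
The first term is integrable and does not depend on $n$.
The second tends to zero pointwise, and its integral is $n^{p/2}e^{-c\delta^2n}\to0$.
Lemma~\ref{lem:pratt} for Lebesgue measure gives $f_n\to f$ in $L^1(\R^p)$.
Hence $\int f_n\to\int f>0$, and $\tilde\pi_n$ converges in $L^1(\R^p)$ to $\phi:=f/\int f$, the density of $\mathcal N(\bm0,\bH_\star^{-1})$.
This is (c).

Finally, once $\|\hat\btheta_n-\btheta_\star\|\le\epsilon/2$, the posterior mass of $\{\|\btheta-\btheta_\star\|>\epsilon\}$ is at most
\[
\int_{\|\bu\|>\epsilon\sqrt n/2}\tilde\pi_n\ \le\ \int_{\R^p}|\tilde\pi_n-\phi|+\int_{\|\bu\|>\epsilon\sqrt n/2}\phi\ \longrightarrow\ 0.
\]
This is (b).
\end{proof}

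\subsection{Corollary~\ref{cor:beta}}

\begin{proof}
The limits $\bLambda_n\to\bLambda$ and $\hat\btheta_n\to\btheta_\star$ do not involve the learning rate.
Step~3, with $n$ replaced by any real sequence $t_n\to\infty$, applies to every density proportional to
\[
\exp\Big(-\tfrac{t_n}{2}(\btheta-\hat\btheta_n)^\top\bH_n(\btheta-\hat\btheta_n)\Big)\pi(\btheta)
\]
for which $\bH_n$ has a positive definite limit.
Take $(t_n,\bH_n)=(n\beta_n,2\bLambda_n)$ for the first claim and $(t_n,\bH_n)=(n,2\beta_n\bLambda_n)$ for the second.
\end{proof}

\section{Extension: Boundary and Non-Unique Minimizers}\label{app:degenerate}

We first show that the conditions on $\btheta_\star$ cannot be omitted from Theorem~\ref{thm:main}.
Take $\X=\{0,1\}$, $M(x)=\{1-x\}$, $B=0$ and $q_0(1)/q_0(0)=e^{-1}$.
For $T(x)=x$ we have $\Lexp(\theta)=\theta^2+2\theta$ and $\Lhat(\theta)=\theta^2-2\nu_n\theta$, with $\nu_n\to-1$ almost surely.
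\begin{enumerate}
\item If $\Theta=(0,1)$, then $\Lexp$ has no minimizer in $\Theta$.
\item If $\Theta=[0,1]$ with the uniform prior, then $\hat\theta_n=\theta_\star=0$ for large $n$.
The density $\tilde\pi_n$ vanishes on the negative half-line, so (c) fails.
\item If instead $\mathbf T(x)=(x,x)^\top$ and $\Theta=\R^2$ with a standard Gaussian prior, the loss depends only on $\theta_1+\theta_2$.
The posterior law of $\theta_1-\theta_2$ is $\mathcal N(0,2)$ for every $n$, so (b) fails at every minimizer.
\end{enumerate}

Consistency in terms of the loss needs neither an interior minimizer nor a non-singular Hessian.
It follows from Step~1 and the standard ratio bound of \citet{schwartz1965}; see also \citet[Theorem~2]{miller2021}.

\begin{proposition}[Consistency for General Minimizers]
Suppose Assumption~\ref{ass:growth} holds, $\btheta_\star$ minimizes $\Lexp$ over $\Theta$, and every neighborhood of $\btheta_\star$ has positive prior mass.
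Then, almost surely, the posterior mass of $\{\btheta\in\Theta:\Lexp(\btheta)\le\Lexp(\btheta_\star)+\epsilon\}$ tends to one for every $\epsilon>0$.
\end{proposition}

\begin{proof}
Let $E:=\Lexp-\Lexp(\btheta_\star)$ and $E_n:=\Lhat-\Lhat(\btheta_\star)$, and let $\mathbf P$ be the orthogonal projection onto $(\ker\bLambda)^\perp$.
Since $\bD\bm v=\bm0$ on $\X$ for every $\bm v\in\ker\bLambda$, both quadratics depend on $\btheta$ only through $\mathbf P\btheta$.
Step~1 makes no assumption on $\btheta_\star$, and shows that the coefficients of $E_n-E$ tend to zero almost surely.
Also $1+\|\mathbf P\btheta\|^2\le C(1+E(\btheta))$ on $\Theta$ for some $C$, because $E\ge0$ there and $\bLambda$ is positive definite on the range of $\mathbf P$.
Therefore $|E_n-E|\le\delta_n(1+E)$ on $\Theta$, with $\delta_n\to0$.

For large $n$, it follows that $E_n\ge3\epsilon/4$ on $\{E>\epsilon\}$ and $E_n\le\epsilon/2$ on $\{E\le\epsilon/4\}$, both sets being taken in $\Theta$.
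The second set has prior mass $\kappa>0$, by continuity of $E$.
The posterior mass of the first is therefore at most $e^{-\beta n\epsilon/4}/\kappa$, which tends to zero.
\end{proof}

Conclusion (b) thus holds whenever $E$ is bounded away from zero outside each neighborhood of $\btheta_\star$ in $\Theta$.
This includes boundary minimizers when $\Theta$ is convex and $\bLambda$ is non-singular, since first-order optimality then gives $E(\btheta)\ge(\btheta-\btheta_\star)^\top\bLambda(\btheta-\btheta_\star)$ on $\Theta$.

\end{document}
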